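# Caps, slabs and ellipsoids: Exact computation in linear time for smooth data in fixed dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* The minimal cap, the minimum volume ellipsoid, the least median of squares fit, the halfspace with fewest classification errors and the halfspace median are all defined by counting observations. Known exact algorithms for them take polynomial time, with an exponent that grows with the dimension. It is shown here that, in every fixed dimension, each can be computed exactly in $O(n)$ real-number operations with high probability. The observations are assumed independent, with sufficiently smooth positive densities and light tails. For the median they are rounded to $O(\log n)$ bits. No uniqueness or curvature of the population optimum is required. In particular, when arbitrary points of the unit ball receive Gaussian noise of known size $\sigma\le1$, the cost is $O(n+\sigma^{-C})$. The algorithm does not certify its answer.

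*Key words:* Minimal cap, high breakdown estimators, halfspace depth, smoothed analysis, empirical processes.

*AMS subject classification:* Primary 62H12, 68Q25; secondary 62H11, 62G35, 68U05.

## 1 Background

Many estimators of location are found by moving a set until it holds as many observations as possible. Examples include the least median of squares slab (Rousseeuw, 1984), the minimum volume ellipsoid (Rousseeuw, 1985) and the maximum score halfspace (Manski, 1975). The halfspace median (Donoho and Gasko, 1992) comes from a similar count. For directional data, Milasevic and Nolan (1997) proposed the smallest cap containing a given fraction of the sample, and derived its limit theory from the cube-root asymptotics of Kim and Pollard (1990).

These estimators are expensive to compute. Milasevic and Nolan give an exact algorithm that examines every triple of points on $S^2$, and suggest random subsampling as a cheaper substitute. In $R^d$ the known exact methods have the following costs.

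- Least median of squares takes $O(n^d\log n)$ operations (Erickson, Har-Peled and Mount, 2006), as does the best halfspace (Johnson and Preparata, 1978).
- A deepest point takes $O(n^{d-1})$ expected operations for $d\ge3$ (Chan, 2004).
- The smallest disc containing half of a planar sample takes $O(n^2)$ expected operations (Har-Peled and Mazumdar, 2005).
- For the minimum volume ellipsoid, direct enumeration involves subsets of $d(d+3)/2$ points.

The growth of the exponent is believed to be unavoidable in the worst case. For least median of squares, Erickson et al. deduce a nearly matching lower bound from the conjectured difficulty of detecting affine degeneracy. For hardness and approximation when $d$ grows, see Gao et al. (2025).

We show that for smooth random data the exponent is one in every dimension. The population criterion may have several maxima, a ridge of maxima, or be constant. The result also holds in the smoothed model of Spielman and Teng (2004), where an adversary places the points, outliers included, before a little noise is added.

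The closest algorithmic precedents known to us are of two kinds. Mount et al. (2007) found empirically that a branch and bound method for the planar least median of squares line is much faster than its worst-case bound. Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) showed that the extremum of a one-dimensional Brownian path can be approximated with very few adaptive evaluations.

Our main tool is a bound on the number of near-maximizers of a counting process. It is related to the stability theorem of Caponnetto and Rakhlin (2006) and to the winner gap bounds of Beier and Vöcking (2006). Its proof borrows an idea from Molchan (1999): a small change of measure turns a near-maximizer into a maximizer. We apply that idea to many near-maximizers at once, and directly to the sample.

## 2 The sets and the search

Fix $d\ge2$ and $0<\alpha<1$, and put $k=\lceil\alpha n\rceil$. The sample space $\mathcal X$ is either the unit sphere $S^d\subset R^{d+1}$ or $R^d$. Given points $x_1,\dots,x_n$, we consider six problems. The first is posed on $S^d$ and the others in $R^d$. All sets are closed.

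**P1.** Find a cap of least area containing at least $k$ points.

**P2.** Find a ball, or an ellipsoid, of least volume containing at least $k$ points.

**P3.** Fit the last coordinate by an affine function of the others so as to minimize the $k$th smallest absolute residual.

**P4.** Given signs $y_i=\pm1$, maximize $\sum_i y_i1\{x_i\in H\}$ over all halfspaces $H$, or over those with the origin on their boundary.

**P5.** Given $z$, find its depth, the least number of points in a halfspace containing $z$.

**P6.** Find a point of greatest depth.

Arithmetic, comparison and the extraction of real roots of a polynomial of bounded degree each count as one operation. So does taking the integer part of a number of size $O(n)$.

Our assumption on the data involves an integer $s$ and constants $\beta,\nu>0$. Throughout,
$$M=n^\beta .$$

(A) *The variables $X_1,\dots,X_n$ are independent, and $P(|X_i|>R)\le n^{-\nu-1}$ for some $R\in[1,M]$. On $\{x\in\mathcal X:|x|\le3R\}$, each $X_i$ has a positive $C^s$ density $f_i$ with*
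$$|D^jf_i|\le M^jf_i,\qquad 1\le j\le s.$$
*The inputs are any points of $\mathcal X$ with $|x_i-X_i|\le1/n$. The signs $y_i$ are nonrandom.*

For large $n$, every fixed positive $C^s$ density on the sphere satisfies (A) with $R=1$. This includes the Langevin, Scheidegger-Watson and uniform distributions. Finite mixtures of nondegenerate normal distributions satisfy it with $R=\log n$. Random signs are covered by conditioning, provided (A) holds for the conditional laws.

All six problems will be reduced to maximizing a count over one of the following families. Let $U=[0,1]^q$ and $T=[0,1]^r$, with $q\ge1$ and $r\ge0$, and write $\theta=(u,t)\in U\times T$.

**Definition 1** *A family of sets $E(\theta)=\{x\in\mathcal X:g(x,\theta)\ge0\}$, which may depend on $n$, is regular with constant $a\ge1$ if the following hold, with $x$ restricted to $\mathcal X\cap\{|x|\le3M\}$ and gradients in $x$ taken along $\mathcal X$.*

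*i) The function $g$ is a polynomial of degree at most $a$, with coefficients bounded by $M^a$.*

*ii) $|g|+|\nabla_xg|\ge M^{-a}$.*

*iii) If $0<|u-\tilde u|\le M^{-a}$ and $\eta>0$, the $(d-1)$-dimensional area of*
$$\{x:\ g(x,u,t)=0,\ |g(x,\tilde u,t)|\le\eta|u-\tilde u|\}$$
*is at most $M^a\eta^{1/a}$.*

The last condition says that two boundaries cannot stay unusually close over a large area. The task is to maximize
$$N(u,t)=\sum_iy_i1\{x_i\in E(u,t)\}$$
over $u$, for a given $t$.

Put $\ell=M^{-3a-3}$. Let $\rho$ and $\delta_0$ be the largest powers of two not exceeding $\ell^3$ and $1/n$, respectively. An observation *crosses* a box in $U\times T$ if $g(x_i,\cdot)$ has a zero in that box. The observations that do not cross a box make a constant contribution to $N$ on it.

Fix $0<\epsilon<1$ and let $s=\lceil q/\epsilon\rceil$. Step S1 below is done once. The other steps are run for a given dyadic cube $J\subset T$ of side $\delta_0$, with center $t_J$.

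S1. *Distribute the observations among cubical cells of side $\kappa=n^{-1/(d+1)}$. Record the occupied cells and the sum of the signs in each.*

To *scan* a parameter box, test for each occupied cell whether $g$ has a zero on the product of the cell and the box. If it has none, the cell contributes its stored sum or nothing. Otherwise inspect its observations individually. A scan finds the crossing observations and the total contribution of the rest. In particular, scanning a single point $\theta$ gives $N(\theta)$.

S2. *To score a cube $Q\subset U$, evaluate $N(\cdot,t_J)$ on an equally spaced product grid of $s^q$ nodes in $Q$. Interpolate by a polynomial of degree less than $s$ in each variable. The score is its maximum on $Q$.*

S3. *Start a separate search from each dyadic cube of side $\rho$ in $U$. At each stage, split the retained cubes into their dyadic children, score the children, and retain the best $\lceil n^\epsilon\rceil$. Stop at side $\delta_0$.*

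S4. *For each starting or retained cube $Q$, scan $Q\times J$. Abandon the scan if it requires more than $n^{d/(d+1)+\epsilon}$ individual inspections. Return $Q$ if the scan finishes and finds at most $n^\epsilon$ crossing observations.*

On a returned cube so few observations matter that exhaustive search is cheap.

## 3 Asymptotic properties

The main result is the following.

**Theorem 1** *For each $d\ge2$ there are an integer $s$ and constants $\beta,c>0$ with the following property. Each of P1–P6 has an algorithm that uses $O(n)$ operations and, under (A), returns an exact solution with probability $1-O(n^{-\nu})$. For P6 the input coordinates are assumed to be rationals of $O(\log n)$ bits.*

*With the same probability, after $O(n)$ operations of preprocessing, every query in P5 is answered exactly in $O(n^{1-c})$ operations.*

Since (A) allows the densities to depend on $i$ and $n$, the theorem bounds the smoothed complexity.

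**Corollary 1** *Let $a_1,\dots,a_n$ be arbitrary points of the unit ball, let $\sigma\in(0,1]$ be known, and let $X_i\sim\mathcal N(a_i,\sigma^2I)$ be independent. For P1, take instead $a_i\in S^d$ and densities proportional to $\exp(a_i'x/\sigma^2)$. Let the inputs be related to the $X_i$ as in Theorem 1. Then P1–P6 can be solved exactly in*
$$O(n+\sigma^{-C})$$
*operations, with probability $1-O(n^{-\nu})$ for every fixed $\nu$. The exponent $C$ depends only on $d$.*

Both statements come from a general property of the search.

**Proposition 1** *Given $\epsilon,d,q,r,a$, there is a $\beta>0$ such that the following holds for every regular family, under (A) with $s=\lceil q/\epsilon\rceil$. With probability $1-O(n^{-\nu})$, step S1 takes $O(n)$ operations and, simultaneously for all $J$:*

*i) steps S2–S4 use at most $n^{2\epsilon}$ scans and $O(n^{d/(d+1)+3\epsilon})$ operations;*

*ii) for every $t\in J$, every maximizer of $N(\cdot,t)$ lies in a returned cube.*

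From here on, $C$ denotes a constant that may change from line to line and depends only on $d,q,r,a,s$. It never depends on $\beta$, so any factor $M^C$ can be made smaller than a prescribed power of $n$. We take $n$ so large that fixed factors and fixed powers of $\log n$ are at most $M$.

The search succeeds because few cubes compete with the best one. Call a dyadic cube $P=U_P\times T_P$ of side $\rho$ a *patch*, and let $\theta_P$ be its center. Its *weight* is
$$w=\sup\Big\{\sum_if_i(x):\ x\in\mathcal X,\ |x|\le2R,\ |g(x,\theta_P)|\le\ell^2\Big\},$$
with $w=0$ if the set is empty. The weight acts as a local sample size. Let $G$ be the dyadic grid of mesh $\delta_0$ in $U$, and let $N^\circ$ be the count formed from the $X_i$ in place of the $x_i$.

**Proposition 2** *Assume (A), and let the family be regular. Fix a patch of weight $w>0$, a point $t\in T_P$, a power of two $\delta\in[\delta_0,\rho]$, and $\tau\ge\max(M,\sqrt{w\delta})$. Let $K$ be the number of dyadic subcubes of $U_P$, of side $\delta$, that contain a point $u\in G$ with*
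$$N^\circ(u,t)\ge\max_{G\cap U_P}N^\circ(\cdot,t)-\tau .$$
*Then, for every fixed $\nu_1$ and uniformly in these choices,*
$$P\left\{K>M^C\Big(\frac{\tau^2}{w\delta}\Big)^q\right\}=O(n^{-\nu_1}).$$

Thus the parameters within $\tau$ of the optimum occupy no more room than a few balls of radius $\tau^2/w$. When $w$ is of order $n$ and $\tau=n^{1/3}$, this radius is the familiar $n^{-1/3}$. The proposition gives the same relation down to $\tau=M$, whatever the shape of the population criterion.

These results are asymptotic. The constants $s$ and $1/\beta$, and the sample size at which the bounds take effect, are large. On the exceptional event the algorithm may give a wrong answer without detecting it.

## 4 Proofs

We use two standard facts about a fixed number of real variables and polynomials of bounded degree (Basu, Pollack and Roy, 2006, Chapter 11). A decision or optimization problem involving a bounded number of polynomials takes $O(1)$ operations. A cylindrical decomposition into cells on which $j$ given polynomials have constant signs takes $O(j^{C_0})$ operations, where $C_0$ depends only on the number of variables.

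By (A), $f_i$ changes by at most a factor $e$ over a distance $1/M$. Since it integrates to at most one,
$$f_i=O(M^d)\quad\text{on }\{|x|\le2R\},\qquad\text{and so}\qquad w\le M^Cn. \tag{1}$$

**Proof of Theorem 1**

We first restrict the parameters, then check regularity, and finally apply Proposition 1.

*Restriction of the parameters.* With probability $1-O(n^{-\nu})$, all inputs lie in the ball of radius $M+1$. By (1), a slab of width $2M^{-2d}$ in $R^d$, or a cap of radius $2M^{-2}$ on $S^d$, has probability $o(1)$ under each $X_i$, uniformly. Apply Hoeffding's inequality over a net of polynomial size. With the stated probability, no slab of width $M^{-2d}$, and no cap of radius $M^{-2}$, contains $\min(\alpha,1-\alpha)n/2$ inputs.

On this event the optimal cap has radius in $[M^{-2},\pi-M^{-2}]$. An optimal ball or ellipsoid has volume $O(M^d)$, has width at least $M^{-2d}$ in every direction, and contains an input. Its axes therefore lie between $M^{-C}$ and $M^C$, and its center has norm at most $M^C$. An optimal slab in P3 has vertical half-width at most $M+1$ and Euclidean width at least $M^{-2d}$. Its slope and intercept are thus at most $M^C$.

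*Regularity.* In each case below the parameters range over a box with sides between $M^{-C}$ and $M^C$. Rescaling it to $U\times T$ only changes $a$.

For halfspaces, take the normal vector on one of the $2d$ faces of $[-1,1]^d$. With $x=(\xi,x_d)$, a typical family is $g=x_d+v'\xi-b$. In P4 we take $u=(v,b)$ with $|b|\le d(M+2)$, or $u=v$ with $b=0$. For depth we take $g=(v',1)(x-z)$, with $u=v$, $t=z\in[-M-1,M+1]^d$ and all $y_i=-1$. Points outside this box have depth zero.

Conditions i) and ii) are immediate. On one boundary, the function $g$ belonging to another is affine in $\xi$, with a coefficient vector of norm at least $|u-\tilde u|$. The set of $|\xi|\le3M$ where its modulus is at most $\eta|u-\tilde u|$ has volume at most $M^C\eta$. This gives iii).

For P3 take $g=t^2-(x_d-v'\xi-b)^2$, with $u=(v,b)$ and $t\ge M^{-C}$. Again i) and ii) are immediate. On the boundary at $u$ we have $g(x,\tilde u,t)=-L(L\pm2t)$, where $L$ is the difference of the two fitted affine functions. If $a$ is large enough, $|u-\tilde u|\le M^{-a}$ implies $|L|\le t$. Hence $|g|\ge t|L|$, and iii) follows as for halfspaces.

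For caps, use the two charts
$$e(u)=\frac{(2u,\pm(1-|u|^2))}{1+|u|^2},\quad u\in[-1,1]^d,\qquad g=(1+|u|^2)(e(u)'x+t).$$
Here $1-|t|\ge M^{-C}$, which gives ii).

For ellipsoids, use $t-|L(x-b)|^2$, where $L$ is lower triangular with positive diagonal and determinant one. The vector $u$ consists of $b$ and the entries of $L$ other than $L_{dd}$. Multiplication by $(L_{11}\cdots L_{d-1,d-1})^2$ gives a polynomial. Since $t\ge M^{-C}$ and $L^{\pm1}$ have norm at most $M^C$, condition ii) holds. Balls are the case $L=I$.

For caps and ellipsoids, map the boundary at $u$ affinely onto $S^{d-1}$. Then $g(\cdot,\tilde u,t)$ becomes a polynomial of degree at most two in $\omega\in S^{d-1}$. We claim that its supremum norm is at least $M^{-C}|u-\tilde u|$.

For caps this follows from its linear part, which is proportional to $\sqrt{1-t^2}$ times the projection of $e(\tilde u)$ orthogonal to $e(u)$. For ellipsoids the polynomial is, up to a factor between $M^{-C}$ and $M^C$,
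$$1-|(I+V)\omega+v|^2=-2(\omega'V\omega+v'\omega)+O(|V|^2+|v|^2).$$
Here $V$ is triangular, and $|V|+|v|$ is within a factor $M^C$ of $|u-\tilde u|$. The supremum of $|\omega'V\omega+v'\omega|$ is a norm on such pairs $(V,v)$. This proves the claim when $a$ is large enough.

A nonzero polynomial $p$ of degree at most four on a fixed ball satisfies
$$\mathrm{Vol}\{|p|\le\eta\sup|p|\}=O(\eta^{1/4})$$
(see Carbery and Wright, 2001). Stereographic projection of each hemisphere transfers this bound to quadratics on $S^{d-1}$. Condition iii) follows. In all cases $a,q,r$ depend only on $d$.

*Problems P1–P5.* Given $t$, run the search on a cube $J$ containing it. For each returned $Q$, decompose $Q\times J$ according to the signs of $g(x_i,\cdot)$ for the crossing observations. The count is constant on each cell, so we obtain $\max_uN(u,t)$ and a maximizer. The cost is
$$O\big(n^{d/(d+1)+3\epsilon}+n^{(C_0+3)\epsilon}\big),$$
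which is $O(n^{1-c})$ for $\epsilon$ small in terms of $d$. Taking the best answer over the charts solves P4 and P5.

In P1–P3 all signs are $+1$ and the sets increase with the scalar $t$. We need the least $t^*$ for which $\max_uN(u,t^*)\ge k$. Bisection finds a $J$ containing $t^*$ in $O(\log n)$ queries. On each returned $Q\times J$, use the decomposition to minimize $t$ subject to $N\ge k$. By Proposition 1, some returned cube contains a maximizer of $N(\cdot,t^*)$. The smallest value found is therefore exactly $t^*$.

*Problem P6.* The set $D_j$ of points with depth at least $j$ is the intersection of the convex hulls of all subsets of $n-j+1$ inputs. It is a polytope defined by inequalities of $O(\log n)$ bits.

If a rational $z$ is not in $D_j$, a depth query gives a normal $e$ with $\#\{i:e'(x_i-z)\ge0\}<j$. Then $D_j\subset\{x:e'x<e'z\}$. We can take $e$ rational, with length polynomial in $\log n$ and the length of $z$. To do so, maximize over the returned cube the margin, capped at one, by which the excluded crossing observations remain excluded. This is a linear program in a fixed number of variables with at most $n^\epsilon+O(1)$ constraints. A point $z$ outside the box is separated by a coordinate direction.

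We thus have a strong separation oracle for $D_j$. With such an oracle, one can find a point of a rational polyhedron, or show that it is empty, in time and number of calls polynomial in the dimension and the bit length of its individual inequalities (Grötschel, Lovász and Schrijver, 1988, Section 6.4). Full dimensionality is not required. Bisection on $j$ now solves P6 with $(\log n)^{O(1)}$ queries. The queries may depend on the data, because Proposition 1 holds for all $J$ at once.

In every case the work after S1 is $o(n)$ on the good event. Stopping the algorithm when a linear budget is exhausted makes the time bound unconditional. □

**Proof of Corollary 1**

In the Gaussian case take $R=\log n$. The tail condition holds for every $\nu$, and $|D^jf_i|/f_i=O((R/\sigma^2)^j)$ on $\{|x|\le3R\}$. On the sphere the ratio is $O(\sigma^{-2j})$. Hence (A) holds for large $n$ whenever $\sigma\ge n^{-\beta/3}$. Otherwise $n\le\sigma^{-3/\beta}$, and exhaustive search, which is polynomial in $n$, takes $O(\sigma^{-C})$ operations. □

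**Proof of Proposition 1**

By i) of Definition 1, $g$ and all its derivatives are bounded by $M^{2a+1}$ for $|x|\le4M$. In particular, $g$ changes by $o(\ell^2)$ when its arguments move by $O(\rho)$. We take $\beta$ so small that $\kappa\le\rho$.

Let $\chi$ be a smooth function with values in $[0,1]$ and bounded derivatives, equal to one for $|x|\le R$ and to zero for $|x|\ge2R$. Put
$$\mu(\theta)=\sum_iy_i\int_{E(\theta)}\chi f_i .$$
Where $|g|\le\ell^2$, condition ii) gives $|\nabla_xg|\ge M^{-a}/2$. The corresponding level sets have area $O(M^{d-1})$ in $\{|x|\le2R\}$, by Crofton's formula and the bound on the degree. The coarea formula yields
$$\mathrm{Vol}\{x:|x|\le2R,\ |g(x,\theta)|\le\gamma\}\le M^C\gamma,\qquad\gamma\le\ell^2. \tag{2}$$

We need two lemmas. The first controls the random part of the count.

**Lemma 1** *With probability $1-O(n^{-\nu})$, all $|X_i|\le R$ and the following hold for every patch $P$, all $\theta,\tilde\theta\in P$ and all $0\le\gamma\le\ell^2/8$:*
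$$\#\{i:|g(x_i,\theta)|\le\gamma\}\le M^C(w\gamma+1), \tag{3}$$
$$|(N-\mu)(\theta)-(N-\mu)(\tilde\theta)|\le M^C\Big(\sqrt{w|\theta-\tilde\theta|}+1\Big). \tag{4}$$
*Moreover, $|N(\theta)-N^\circ(\tilde\theta)|\le M^C$ when $|\theta-\tilde\theta|=O(1/n)$.*

**Proof:** First use the $X_i$, with $\theta,\tilde\theta$ on the grid of mesh $\delta_0$ and $\gamma\in[\delta_0,\ell^2/2]$ a power of two. The band $|g(\cdot,\theta)|\le\gamma$ lies in $|g(\cdot,\theta_P)|\le\ell^2$. By (2), the expected number of observations in it with norm at most $2R$ is at most $M^Cw\gamma$.

Within that radius, the symmetric difference of $E(\theta)$ and $E(\tilde\theta)$ lies in such a band with $\gamma\le M^C|\theta-\tilde\theta|$. So the increment of $\sum_iy_i\chi(X_i)1\{X_i\in E(\theta)\}$ has variance at most $M^Cw|\theta-\tilde\theta|$. Bernstein's inequality and a union bound over polynomially many choices give (3) and (4) in this case. The cutoff has no effect when all $|X_i|\le R$.

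Now round arbitrary parameters to the grid and replace $x_i$ by $X_i$. This changes $g$ by at most $M^C/n$. By (1) and the case already proved, it changes the counts and $\mu$ by at most $M^C$. All the assertions follow. □

The second lemma shows that interpolation removes the drift.

**Lemma 2** *On the event of Lemma 1, let $Q$ have side $\delta$ and let $Q\times J$ lie in a patch of weight $w$. For every $t\in J$,*
$$\Big|\mathrm{score}(Q)-\max_QN(\cdot,t)\Big|\le M^C\big(w\delta^s+\sqrt{w\delta}+1\big).$$

**Proof:** In the definition of $\mu$, replace the indicator by $H(g)$. Here $H$ increases smoothly from zero to one on $[-\gamma,\gamma]$, with $H'=O(1/\gamma)$ and $\gamma\le\ell^2/2$. Call the result $\mu_\gamma$.

Write $\partial_j$ for differentiation in $\theta_j$, and put $V_j=(\partial_jg)\nabla_xg/|\nabla_xg|^2$ on the band. Since $\partial_j[H'(g)]=V_j\cdot\nabla_x[H'(g)]$, integration by parts gives, for compactly supported $\phi$,
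$$\partial_j\int H'(g)\phi=\int H'(g)\big(\partial_j\phi-\mathrm{div}(\phi V_j)\big).$$
The first derivative of $\mu_\gamma$ is $\int H'(g)(\partial_jg)\chi\sum_iy_if_i$. By induction, each derivative of order $s$ has the form $\int H'(g)\phi$, where $\phi$ is a combination of derivatives of $\chi\sum_iy_if_i$ with coefficients bounded by $M^C$. By (A), $|\phi|\le M^Cw$ on the band. By (2), the derivative is at most $M^Cw$, uniformly in $\gamma$.

Product interpolation on $Q$ therefore approximates $\mu_\gamma(\cdot,t_J)$ to within $M^Cw\delta^s$. Letting $\gamma\to0$ gives the same bound for $\mu$. The interpolation operator is bounded in the supremum norm and reproduces constants. By (4), its error on $N-\mu$ is at most $M^C(\sqrt{w\delta}+1)$. Replacing $t_J$ by $t$ costs a further $M^C$. □

We now prove ii). Let $u^*$ maximize $N(\cdot,t)$. Choose nested dyadic cubes $Q_\delta$ containing $u^*$, for $\delta_0\le\delta\le\rho$, and let $w$ be the weight of the patch containing $Q_\rho\times J$. Let $\delta^*$ be the largest of these sides with $w\delta\le1$, or $\delta_0$ if there is none. By (1), $w\delta^*\le M^C$.

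If $\delta^*\le\delta<\rho$, then $w\delta\ge1/2$. Consider any subcube of $Q_\rho$ of side $\delta$ whose score is at least that of $Q_\delta$. By Lemmas 1 and 2, it contains a grid point at which $N^\circ(\cdot,t_J)$ is within
$$\tau=M^C\big(w\delta^s+\sqrt{w\delta}\big)$$
of its maximum on $G\cap Q_\rho$.

Apply Proposition 2 with this $\tau$, and take a union bound over the polynomially many patches, cubes $J$ and sides $\delta$. There are also at most $\delta^{-q}$ cubes of side $\delta$ in all. The number that score at least as well as $Q_\delta$ is therefore at most
$$M^C\min\big(\delta^{-1},\,1+w\delta^{2s-1}\big)^q\le M^Cn^{q/(2s)}.$$
For the last inequality, treat $\delta\ge w^{-1/(2s)}$ and $\delta<w^{-1/(2s)}$ separately and use (1). Since $q/(2s)\le\epsilon/2$, this number is at most $n^\epsilon$ for small $\beta$. By induction, $Q_\delta$ is retained at every stage down to $\delta^*$.

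Every observation inspected in the scan of $Q_{\delta^*}\times J$ satisfies $|g(x_i,u^*,t)|=O(M^{2a+1}(\kappa+\delta^*))$. By (3), there are at most $M^Cn\kappa$ of them. Every crossing observation satisfies the same bound without $\kappa$, so there are at most $M^C$ of those. For small $\beta$, the cube $Q_{\delta^*}$ is returned. This proves ii).

It remains to count operations. Step S1 uses $O(\kappa^{-d-1})$ cells on the sphere and $O((M/\kappa)^d)$ cells in $R^d$. Both are $O(n)$ for small $\beta$. At most $M^Cn^{d/(d+1)}$ cells are occupied. By (3), scanning a single parameter takes at most $M^Cn^{d/(d+1)}$ operations, and the scans in S4 have an explicit limit. There are at most $M^C$ starting cubes and $O(\log n)$ stages, hence at most $M^Cn^\epsilon\le n^{2\epsilon}$ scans. This proves i). □

**Proof of Proposition 2**

We bound $EK^m$ for a large fixed integer $m\ge2$. Given any $m$ cubes, we perturb the distribution so that, if they were all nearly optimal, they now beat every distant competitor. Few $m$-tuples can have that property in the same sample. We suppress $t$ from the notation.

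*Local coordinates.* Let $x_0$ attain the supremum defining $w$. Choose orthonormal coordinates $(\xi,z)$ centered at $x_0$, with the $z$ axis along $-\nabla_xg(x_0,\theta_P)$. On the sphere, use projection onto the tangent space. Put $B=[-\ell,\ell]^{d-1}$.

On $B\times[-\ell,\ell]$, the density of $X_i$ in these coordinates is at least $f_i(x_0)/2$. For every parameter in the patch, the derivative bounds on $g$ and the choice of $\ell$ give
$$\partial_zg\le-M^{-a}/2,\qquad |g(\xi,0,\theta)|=O(M^{-a-2}\ell).$$
Within this box, therefore,
$$E(u)=\{z\le h(\xi,u)\},\qquad |h|\le\ell/2,\qquad|\nabla_uh|\le M^C.$$

Set $\Delta=M^{c_1}\tau^2/w$. Since $\tau^2/w\ge\delta$, we can fix $c_1$ so large that $h(\xi,\cdot)$ varies by at most $\Delta/2$ on any cube of side $\delta$. We also require $M^{c_1}|B|\ge256$. If $\Delta>\ell/2$, the trivial bound $K\le\delta^{-q}$ proves the proposition. So assume $\Delta\le\ell/2$.

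*A perturbation for one cube.* Let $Q$ have side $\delta$ and center $u_Q$. For $\xi\in B$, define
$$\psi_Q(\xi,z)=1\{-\Delta\le z-h(\xi,u_Q)\le0\}-1\{0<z-h(\xi,u_Q)\le\Delta\},$$
and let $\psi_Q$ vanish elsewhere. Its integral is zero, and
$$b_Q(u):=\int_{E(u)}\psi_Q\,d\xi\,dz=\int_B\big(\Delta-|h(\xi,u)-h(\xi,u_Q)|\big)_+\,d\xi .$$
Thus $b_Q\ge0$ on $U_P$, and $b_Q\ge\Delta|B|/2$ on $Q$.

Where the last integrand is nonzero, the point $x=(\xi,h(\xi,u_Q))$ satisfies $g(x,u_Q)=0$ and $|g(x,u)|\le M^C\Delta$. Projection onto $\xi$ does not increase area. By iii) of Definition 1 there is a constant $c_2$, independent of $m$, such that
$$b_Q(u)\le\Delta|B|/M\qquad\text{if }|u-u_Q|\ge M^{c_2}\Delta. \tag{5}$$

*A perturbation for $m$ cubes.* Fix a tuple $\mathbf Q=(Q_1,\dots,Q_m)$, with repetitions allowed. Call a point of $G\cap U_P$ *distant* if it is at least $M^{c_2}\Delta$ from all $m$ centers. Put
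$$\lambda=\frac{16\tau}{w\Delta|B|}.$$
Our choices give $\lambda\le1/M$ and $\lambda^2w\Delta|B|\le1$.

In the local coordinates, add to the density of $X_i$ the function
$$\lambda y_if_i(x_0)\sum_{j=1}^m\psi_{Q_j}.$$
For large $n$ the result is a probability distribution. Let $\tilde X_i$ have this distribution, and let $\tilde N$ be the corresponding count. Since $\sum_if_i(x_0)=w$,
$$E\tilde N(u)-EN^\circ(u)=\lambda w\sum_jb_{Q_j}(u).$$
This is at least $8\tau$ on every $Q_j$. By (5), it is at most $16m\tau/M\le\tau$ at every distant point.

Couple $X_i$ and $\tilde X_i$ maximally, independently for each $i$. Then
$$\sum_iP(X_i\ne\tilde X_i)\le\lambda wm\Delta|B|=16m\tau .$$
So $\tilde N(u)-N^\circ(u)$ is a sum of independent terms bounded by one, with variance at most $16m\tau$. By Bernstein's inequality, it is within $\tau$ of its mean at all grid points, except with probability $O(n^qe^{-\tau/(34m)})$. Because $\tau\ge M$, this is smaller than every power of $1/n$.

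Let $A_{\mathbf Q}$ be the event that every $Q_j$ is counted by $K$. Let $W_{\mathbf Q}$ be the set of samples whose count satisfies
$$\min_j\max_{G\cap Q_j}N^\circ>N^\circ(u)\qquad\text{for every distant }u. \tag{6}$$
Write $N^*=\max_{G\cap U_P}N^\circ$. On $A_{\mathbf Q}$, outside the exceptional event, each $Q_j$ contains a grid point with $\tilde N\ge N^*+6\tau$. Every distant point has $\tilde N\le N^*+2\tau$. Therefore
$$P(A_{\mathbf Q})\le P(\tilde X\in W_{\mathbf Q})+O(n^qe^{-M/(34m)}). \tag{7}$$

*Removing the perturbation.* The likelihood ratio of $\tilde X$ with respect to $X$ is $\Lambda=\prod_i(1+\zeta_i(X_i))$, where
$$E\zeta_i=0,\qquad|\zeta_i|\le2m\lambda,\qquad\sum_iE\zeta_i^2\le4m^2\lambda^2w\Delta|B|\le4m^2.$$
Take $p=qm$. For large $n$ we have $(1+\zeta_i)^p\le1+p\zeta_i+p^2\zeta_i^2$, so $E\Lambda^p\le\exp(4m^2p^2)$. Hölder's inequality gives
$$P(\tilde X\in W_{\mathbf Q})\le O(1)\,P(X\in W_{\mathbf Q})^{1-1/p}. \tag{8}$$

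*Counting the tuples.* Fix a sample. Among the tuples satisfying (6), if there are any, choose $\mathbf Q$ with the smallest left side. Every cube of every other such tuple contains a grid point whose count is at least that value. By (6), this point is not distant from $\mathbf Q$.

All the cubes in question therefore meet one of $m$ balls of radius $M^{c_2}\Delta$. Their number is at most
$$D=M^C\Big(\frac{\tau^2}{w\delta}\Big)^q,$$
where $C$ does not depend on $m$, because $m\le M$ for large $n$. Every sample thus belongs to at most $D^m$ of the sets $W_{\mathbf Q}$, and
$$\sum_{\mathbf Q}P(X\in W_{\mathbf Q})\le D^m .$$

There are at most $(2n)^{qm}=(2n)^p$ tuples. Sum (7), use (8), and apply Hölder's inequality to the sum. This gives
$$EK^m=\sum_{\mathbf Q}P(A_{\mathbf Q})\le O(1)\cdot2n\cdot(D^m)^{1-1/p}+o(1)=O(nD^m).$$
By Markov's inequality, $P(K>MD)=O(n^{1-\beta m})$. Choosing $m\ge(\nu_1+1)/\beta$ completes the proof. □
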